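# Robustly Learning Monotone Generalized Linear Models in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of interaction with the data are needed to agnostically learn a monotone Generalized Linear Model under the Gaussian distribution. The constant-factor learner of Zarifis, Wang, Diakonikolas and Diakonikolas injects Gaussian noise into the inputs and lowers its level over logarithmically many rounds. We find the optimal noise schedule for each monotone activation. From a warm start, data augmentation with this schedule is optimal up to constants among all efficient correlational query algorithms, after every number of rounds. Its worst-case error after $r$ rounds is $\Theta(\mathrm{OPT}^{1-2^{-r}})$.

General statistical queries do much better. We show that approximation ratio $K$ in $r$ rounds has complexity $d^{\Theta(1+\sqrt{\log^{(r)}(1/\epsilon)}/K)}$, up to factors polynomial in $d/\epsilon$, for every $K$ above an absolute constant. Here $\log^{(r)}$ is the $r$-fold logarithm. In particular, $\log^*(1/\epsilon)$ rounds suffice for a polynomial-time constant-factor learner for every monotone activation, and $\log^*(1/\epsilon)-O(1)$ rounds are necessary.

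## 1 Introduction

A Generalized Linear Model (GLM) predicts a label by $\sigma_w(x)=\sigma(w\cdot x)$, for a known activation $\sigma$ and an unknown direction $w$. We consider the agnostic setting, where the labels are arbitrary.

**Problem 1.1 (Robustly Learning Monotone GLMs).** Let $\sigma:\mathbb R\to[-1,1]$ be known and non-decreasing. Let $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and let $y$ be any label with finite second moment. Write $\mathcal L(f)=\mathbf E[(f(x)-y)^2]$ and $\mathrm{OPT}=\min_{\|w\|=1}\mathcal L(\sigma_w)$. Given $\epsilon\in(0,1/2]$, a *$K$-approximate learner* outputs $\hat f$ such that $\mathcal L(\hat f)\le K\,\mathrm{OPT}+\epsilon$ with probability at least $2/3$.

Zarifis, Wang, Diakonikolas and Diakonikolas [ZWDD25] achieved $K=O(1)$ by data augmentation. They replace $x$ by $\rho x+\sqrt{1-\rho^2}\,x'$ for a fresh Gaussian $x'$ and follow the resulting gradient. Up to sign and scale, this gradient is
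$$g_\rho(w)=\mathbf E\big[y\,\mathrm T_\rho\sigma'(w\cdot x)\,x^{\perp w}\big],$$
where $\mathrm T_\rho$ is the Ornstein–Uhlenbeck semigroup. Their noise level shrinks by a fixed factor in each iteration, and each new level requires going back to the data. This suggests the following question.

> *How fast can the injected noise be lowered, and can any other method learn in fewer rounds?*

We count rounds in the Statistical Query (SQ) model [Kea98]. A query is a function $\phi(x,y)\in[-1,1]$, and the oracle returns $\mathbf E[\phi]$ up to a tolerance $\tau$. A *correlational* query returns $\mathbf E[y\phi(x)]$ up to $\tau$, where $\mathbf E[\phi^2]\le1$. An augmented gradient consists of $d$ correlational queries. An *$r$-round* algorithm submits its queries in $r$ batches. Its *complexity* is the larger of $1/\tau$ and the number of queries.

Our first result answers the question for correlational algorithms, separately for each activation. Define
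$$N(\delta)=\big\|\mathrm T_{\sqrt{1-\delta^2}}\,\sigma'\big\|_2,\qquad D(\theta)=\|\sigma_w-\sigma_{w'}\|_2^2\quad\text{for unit }w,w'\text{ at angle }\theta .$$
As in [ZWDD25], we take $\sigma$ to be constant outside an interval $[-M,M]$, and we start at distance of order $1/M$ from the target.

**Theorem 1.2 (Augmentation Is Round-Optimal).** *Let $\sigma$ be non-constant, with $\sigma'$ supported in $[-M,M]$ for some $M\ge1$. The learner is given $\eta\in(0,1]$, $\theta_0\in(0,1/M]$ and a unit vector $w_0$. It is promised that some unit $w^*$ satisfies $\mathcal L(\sigma_{w^*})\le\eta$ and $\|w_0-w^*\|\le\theta_0/2$. Define*
$$\theta_{j+1}=\min\{\theta_j,\ \sqrt\eta/N(\theta_j)\}.$$

*(a) From $r$ augmented gradients, queried with tolerance $\sqrt{\eta/d}$, one can compute $\hat w$ with $\mathcal L(\sigma_{\hat w})\le O(D(\theta_r))+2\eta$.*

*(b) Let $d$ be large, $4\le m\le d^{1/8}$ and $r\le d^{1/8}$. Consider any $r$-round algorithm that makes at most $2^{d^{1/8}}$ correlational queries of tolerance $d^{-m/16}$. On some instance, with probability greater than $1/3$, its output satisfies $\mathcal L(\hat f)\ge\Omega(D(\theta_r)/m)-\eta$.*

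All implied constants are absolute. In particular, they do not depend on $\sigma$ or $r$.

**Corollary 1.3.** *In this setting, $r$ augmented gradients always give error $O(\eta^{1-2^{-r}})$. For $\sigma(z)=\mathbb 1\{z\ge0\}$ and $\theta_0=1$, the lower bound is $\Omega(\eta^{1-2^{-r}}/m)-\eta$. Hence correlational algorithms of polynomial complexity need $\log_2\log(1/\eta)\pm O(1)$ rounds to reach error $O(\eta)$ in the worst case.*

Our second result answers the question for all SQ algorithms. It needs no warm start, no support assumption, and no bound on $\mathrm{OPT}$.

**Theorem 1.4 (Rounds, Ratio and Complexity).** *There are absolute constants $C,c>0$ such that the following holds for every $r\ge1$.*

*(a) Let $K\ge C$ and $m=\lceil C\sqrt{\log^{(r)}(1/\epsilon)}/K\rceil$. Every $\sigma$ in Problem 1.1 has a proper $K$-approximate $r$-round SQ learner of complexity $d^{O(m)}\mathrm{poly}(1/\epsilon)$. If $m=1$, the learner runs in time $\mathrm{poly}(d/\epsilon)$.*

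*(b) Let $K\ge1$ and the integer $m\ge4$ satisfy $Km\le c\sqrt{\log^{(r)}(1/\epsilon)}$, and let $d\ge\log^8(1/\epsilon)$. Every $K$-approximate $r$-round SQ learner for $\sigma(z)=\mathbb 1\{z\ge0\}$ makes more than $2^{d^{1/8}}$ queries or uses tolerance below $2d^{-m/16}$. This holds even for improper learners and labels in $\{0,1\}$.*

So the best ratio achievable with polynomial complexity in $r$ rounds is $\Theta(\sqrt{\log^{(r)}(1/\epsilon)})$. A constant ratio takes $\log^*(1/\epsilon)\pm O(1)$ rounds.

**Comparison to Prior Work.** The learner of [ZWDD25] and its extension to unknown activations [WZDD25] run logarithmically many iterations after initialization. The ratio $\sqrt{\mathrm{OPT}}/\|\mathrm T_\rho\sigma'\|_2$ appears in [ZWDD25] as the angle above which the gradient is informative. Theorem 1.2 shows that a single gradient reaches this angle, and that no correlational method does better. The norm $\|\mathrm T_\rho\sigma'\|_2$ also governs the gradient descent analysis in [DKM26]. For realizable labels, [DNGL23] showed that a different smoothing matches correlational lower bounds on the sample size. Without a warm start, correlational queries cannot give a constant ratio even for biased ReLUs [GV24].

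For halfspaces, one round of averaging gives ratio $O(\sqrt{\log(1/\mathrm{OPT})})$ [KKMS08], and localization gives a constant ratio [ABL17, DKS18]. When the bias is moderate, the recursion behind Theorem 1.4(a) with $m=1$ is essentially that of [DKS18]. Our upper bound covers all monotone activations, spends no extra round on a large bias, and gives the trade-off in $m$. Recent approximation schemes bring the ratio close to one for halfspaces, ReLU networks and related classes [LWY26, DIKM26]. They use adaptive searches, of logarithmic depth in [LWY26].

Known separations between adaptive and non-adaptive SQ learning use other concept classes or worst-case marginals [KLNRS11, DF19, DF20]. We know of no earlier work that bounds from below the number of SQ rounds for Problem 1.1.

**Remark.** Following [ZWDD25], we treat the norm of the target as known. Monotone activations that are Lipschitz or have a bounded $(2+\zeta)$-moment reduce to Problem 1.1 by truncation and rescaling [ZWDD25, Appendix C].

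**Organization.** Section 2 proves the tool shared by both lower bounds. Section 3 proves Theorem 1.2 and Corollary 1.3. Sections 4 and 5 prove the two parts of Theorem 1.4.

### 1.1 Technical Overview

**Inverting the Gradient.** Without label noise, the augmented gradient is a known function of $w^*$. For monotone $\sigma$ this function is well conditioned, so we invert it instead of taking a small step. Monotonicity also makes $\delta\mapsto\sqrt\eta/N(\delta)$ contract on a logarithmic scale. As a result, constant losses do not accumulate over the rounds.

**Thresholding the Label.** The initialization of [ZWDD25] learns a halfspace from the label $\mathbb 1\{y\ge q\}$. We show that such labels solve the whole problem. At every relevant scale, most thresholds $q$ give a halfspace that has little noise outside a thin slab. Each round then replaces the ratio $X$ between the current and the desired angle by $O(1+\sqrt{\log X})$.

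**Nested Hidden Directions.** Our hard targets have the form $\sum_j a_jv_j$ for a random orthonormal frame. The label noise hides $v_j$ until $v_{j-1}$ is known, so each round reveals one direction. This pattern is familiar from parallel optimization [Nem94]. For correlational queries it is enough to delete some Hermite coefficients. For general queries we nest $r$ moment-matching constructions, each inside the boundary layer of the previous one.

### 1.2 Preliminaries

We write $\log x=\max\{1,\ln x\}$, and $\log^*x$ for the least $r\ge1$ with $\log^{(r)}x=1$. Note that $\log^{(r)}(x^C)\le C\log^{(r)}x$ for $C\ge1$. The symbol $\lesssim$ hides an absolute constant, and $\theta(\cdot,\cdot)$ is the angle between two vectors.

**Gaussian Space.** The norms $\|\cdot\|_p$ of functions refer to the Gaussian measure $\gamma$. We write $\varphi$ for its density and $\bar\Phi$ for its tail. For $t,a\ge0$,
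$$\frac{\varphi(t)}{1+t}\le\bar\Phi(t)\le\frac{2\varphi(t)}{1+t},\qquad \bar\Phi(t+a)\le e^{-ta}\bar\Phi(t),\qquad \gamma([t-a,t])\le ae^{ta}\varphi(t).\tag{1}$$
The orthonormal Hermite polynomials are $h_k$, or $h_J$ for a multi-index $J$. If $\sigma=\sum_k\hat\sigma_kh_k$, then $\mathrm T_\rho\sigma'=\sum_{k\ge1}\sqrt k\,\hat\sigma_k\rho^{k-1}h_{k-1}$ for $0\le\rho<1$. This series makes sense even if $\sigma$ has jumps.

**Fact 1.5.** *We have $D(\theta)=2\sum_k\hat\sigma_k^2(1-\cos^k\theta)$. Hence $D$ is non-decreasing on $[0,\pi/2]$, and $D(\theta)\le\theta^2\|\sigma'\|_2^2$ for absolutely continuous $\sigma$. By the triangle inequality along a great circle, $D(\theta)\le\lceil\theta/s\rceil^2D(s)$ for $0<s\le\pi/2$.*

**Fact 1.6 (Markov, Bernstein, Chebyshev; see [BE95]).** *Let $p$ have degree at most $m\le B$, with $|p|\le1$ on $[-B,B]$. Then $|p'(z)|\le\min\{m^2/B,\ m/\sqrt{B^2-z^2}\}$ for $|z|<B$. Also $|p(z)|\le(2|z|/B)^m\le e^{|z|}$ for $|z|\ge B$.*

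If $\mathbf E[\phi^2]\le V$, then one query of tolerance $a^2/(4V)$ estimates $\mathbf E[\phi]$ to within $a$, by clipping $\phi$ at $2V/a$. We use this without further comment.

## 2 Hiding One Direction per Round

**Definition 2.1.** A function $G(z_{-1},z_0,\dots,z_r)$ is *$m$-hidden* if $\hat G(J)=0$ whenever the last nonzero entry of $J$ is at a position $j\ge1$ and $J_{j-1}+J_j<m$.

**Proposition 2.2.** *Let $d$ be large, $4\le m\le d^{1/8}$ and $r\le d^{1/8}$. Let $G$ be $m$-hidden with $\|G\|_2\le1$. Draw a uniformly random orthonormal frame $v_{-1},\dots,v_r$ and set $z_j=v_j\cdot x$. Let $w^*=\sum_ja_jv_j$ be a unit vector with fixed coefficients and $0<a_r\le1/2$.*

*Suppose an algorithm is given $v_{-1}$ and makes at most $2^{d^{1/8}}$ queries in $r$ rounds. Each query asks for $\mathbf E[G(z)\phi(x)]$, where $\|\phi\|_2\le1$, with tolerance $d^{-m/16}$. Then for some valid oracle, with probability at least $0.4$, the output satisfies $\|\hat f-\sigma_{w^*}\|_2^2\ge D(a_r)/4$.*

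*Proof.* For $j\ge1$, let $\Delta_j$ collect the Hermite terms of $G$ whose last nonzero index is at position $j$. Let $\Delta_0$ collect the remaining terms.

We first bound a single query, using the correlation estimate of [DKS17, DKPZ21]. Fix $j\ge1$, the vectors $v_{-1},\dots,v_{j-2}$, and $\phi$. Then $U=(v_{j-1},v_j)$ is a uniform frame in a space of dimension at least $d/2$. Write $\Delta_U$ for $\Delta_j$ as a function of $x$, and let $U'$ be an independent copy of $U$.

Given $z_{-1},\dots,z_{j-2}$, the degree-$i$ part of $\Delta_j$ in its last two variables is described by a tensor $A_i$, and $A_i=0$ for $i<m$. Therefore
$$|\langle\Delta_U,\Delta_{U'}\rangle|=\Big|\mathbf E\sum_{i\ge m}\langle A_i,(U^\top U')^{\otimes i}A_i\rangle\Big|\le\|U^\top U'\|_{\rm op}^m .$$
Each entry of $U^\top U'$ has $2q$-th moment at most $(4q/d)^q$, so $\mathbf E\|U^\top U'\|_{\rm op}^{2q}\le(64q/d)^q$. For $k=\lceil d^{1/8}\rceil$, Cauchy–Schwarz gives
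$$\mathbf E_U\langle\phi,\Delta_U\rangle^{2k}=\big\langle\phi^{\otimes2k},\mathbf E_U\Delta_U^{\otimes2k}\big\rangle\le\big(\mathbf E\langle\Delta_U,\Delta_{U'}\rangle^{2k}\big)^{1/2}\le\Big(\frac{64km}{d}\Big)^{km/2}\le d^{-km/4}.$$
Hence $|\langle\phi,\Delta_j\rangle|\le2d^{-m/8}$ except with probability $4^{-k}$.

Now fix the random bits of the algorithm. Consider the ideal run in which a query in round $i$ receives the answer $\langle\phi,\Delta_0+\dots+\Delta_{i-1}\rangle$. The queries of round $i$ then depend only on $v_{-1},\dots,v_{i-2}$, so the bound above applies for every $j\ge i$. With probability $1-o(1)$, every answer is accurate to within $2rd^{-m/8}\le d^{-m/16}$. Our oracle returns the ideal answer when it is valid, and the exact answer otherwise.

The output of the ideal run depends only on $v_{-1},\dots,v_{r-1}$. Given these vectors, $v_r$ and $-v_r$ are equally likely. The two corresponding targets are at squared distance $D(2\arcsin a_r)\ge D(a_r)$. So the output is at squared distance at least $D(a_r)/4$ from one of them. ∎

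## 3 The Optimal Augmentation Schedule

Both parts of Theorem 1.2 rest on a growth bound for
$$H(u)=\sum_{k\ge1}k\hat\sigma_k^2u^{k-1},\qquad 0\le u<1 .$$
Note that $N(\delta)^2=H(1-\delta^2)$ and $D(\theta)=2\int_{\cos\theta}^1H$. Integration by parts gives $\sqrt k\hat\sigma_k=\int h_{k-1}\varphi\,d\sigma$. As in [ZWDD25] for staircase functions, Mehler's formula then yields
$$H(u)=\iint\frac1{2\pi\sqrt{1-u^2}}\exp\Big(-\frac{(s+t)^2}{4(1+u)}-\frac{(s-t)^2}{4(1-u)}\Big)\,d\sigma(s)\,d\sigma(t).\tag{2}$$
The measure $d\sigma$ has mass at most $2$. So every $\sigma$ in Problem 1.1 satisfies
$$N(\delta)^2\le1/\delta,\qquad D(\theta)\le2\theta\qquad(0<\delta,\theta\le1).\tag{3}$$

**Lemma 3.1 (Growth Bound).** *If $\sigma'$ is supported in $[-M,M]$, then $0\le H'(u)\le\big(\frac1{2(1-u)}+M^2\big)H(u)$. Consequently, for $0<\delta'\le\delta\le1/M$,*
$$N(\delta)^2\le N(\delta')^2\le e\,(\delta/\delta')\,N(\delta)^2.$$

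*Proof.* The coefficients of $H$ are nonnegative, so $H'\ge0$. The logarithmic derivative of the kernel in (2) is at most $u/(1-u^2)+M^2$, and $d\sigma\ge0$. This gives the first claim. For the second, integrate $H'/H$ from $1-\delta^2$ to $1-\delta'^2$. ∎

### 3.1 Inverting the Augmented Gradient

**Lemma 3.2.** *Let $\delta\le1/M$ and $\rho=\sqrt{1-\delta^2}$. Let $w$ be a unit vector with $\|w-w^*\|\le\delta/2$. From $g_\rho(w)$, queried with tolerance $\sqrt{\eta/d}$, one can compute a unit $w'$ with $\|w'-w^*\|\le10\sqrt\eta/N(\delta)$.*

*Proof.* On the ball $\{p\perp w:\|p\|\le\delta/2\}$, define $c_p=\sqrt{1-\|p\|^2}\ge\rho$ and $\Psi(p)=H(\rho c_p)\,p$. We have $w^*=c_{p^*}w+p^*$ for some $p^*$ in this ball.

The part of $\sigma_{w^*}$ of Hermite degree one in $x^{\perp w}$ is $\sum_k\sqrt k\,\hat\sigma_kc_{p^*}^{k-1}h_{k-1}(w\cdot x)\,(p^*\cdot x)$. So the clean label contributes exactly $\Psi(p^*)$ to $g_\rho(w)$. By Cauchy–Schwarz, the noise $y-\sigma_{w^*}$ contributes a vector of norm at most $\sqrt\eta N(\delta)$. The query error obeys the same bound. Thus our estimate $\hat g$ satisfies $\|\hat g-\Psi(p^*)\|\le2\sqrt\eta N(\delta)$.

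Let $u=\rho c_p$. The Jacobian of $\Psi$ is symmetric, with eigenvalues $H(u)$ and $H(u)-H'(u)\rho\|p\|^2/c_p$. Since $1-u\ge\delta^2/2$, Lemma 3.1 gives $H'(u)\le2H(u)/\delta^2$. Both eigenvalues are therefore at least $H(u)/2\ge N(\delta)^2/2$. It follows that $\|\Psi(p)-\Psi(p')\|\ge\frac12N(\delta)^2\|p-p'\|$ on the ball.

Let $\hat p$ minimize $\|\Psi(\hat p)-\hat g\|$ over the ball. This is a one-dimensional search, because $\Psi$ is radial. Then $\|\hat p-p^*\|\le8\sqrt\eta/N(\delta)$. The map $p\mapsto c_pw+p$ is $(2/\sqrt3)$-Lipschitz on the ball, so $w'=c_{\hat p}w+\hat p$ satisfies the claim. ∎

*Proof of Theorem 1.2(a).* Use the schedule $\delta_0=\theta_0$ and $\delta_{j+1}=\min\{\delta_j,20\sqrt\eta/N(\delta_j)\}$. Apply Lemma 3.2 with $\delta=\delta_j$ whenever $\delta_{j+1}<\delta_j$, and keep the current vector otherwise. This maintains $\|w_j-w^*\|\le\delta_j/2$.

If $\delta_j\le1100\,\theta_j$, then Lemma 3.1 gives $N(\theta_j)\le\sqrt{1100e}\,N(\delta_j)\le55N(\delta_j)$. Hence $\delta_{j+1}\le1100\,\theta_{j+1}$. By induction, $\|w_r-w^*\|\le550\,\theta_r$. Fact 1.5 now gives
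$$\mathcal L(\sigma_{w_r})\le2D(\theta(w_r,w^*))+2\eta\le O(D(\theta_r))+2\eta.\qquad∎$$

### 3.2 No Correlational Algorithm Is Faster

*Proof of Theorem 1.2(b).* For $0\le j\le r$, set $\beta_j=2^{j-r}/(30\sqrt m)$ and $a_j=\beta_j\theta_j$. Choose $a_{-1}>0$ so that $w^*=\sum_ja_jv_j$ is a unit vector, and give the learner $w_0=v_{-1}$. Then $\|w_0-w^*\|^2\le2\sum_{j\ge0}a_j^2\le\theta_0^2/4$.

Obtain $G$ from $\sigma(\sum_ja_jz_j)$ by deleting the Hermite terms that Definition 2.1 forbids. Set $y=G(z)$, so that $\mathbf E[y^2]\le1$. We show that the deleted terms have squared norm at most $\eta$.

For $|J|=k$, the squared coefficient of $h_J$ is $\hat\sigma_k^2$ times the probability of $J$ under the multinomial law with $k$ trials and probabilities $a_j^2$. A term deleted at position $j$ has $J_j\ge1$ and $J_{j-1}<m$, so it satisfies $eJ_j(1-1/m)^{J_{j-1}}\ge1$. Taking multinomial expectations, the mass deleted at position $j$ is at most
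$$e\sum_k\hat\sigma_k^2\,ka_j^2\Big(1-\frac{a_{j-1}^2}m\Big)^{k-1}=e\,a_j^2N\Big(\frac{a_{j-1}}{\sqrt m}\Big)^2\le e^2\sqrt m\,\frac{\beta_j^2}{\beta_{j-1}}\,\theta_j^2N(\theta_{j-1})^2\le2e^2\sqrt m\,\beta_j\,\eta .$$
Here we used Lemma 3.1 and then the definition of $\theta_j$. The sum over $j$ is at most $4e^2\eta/30\le\eta$, so the promise holds.

By Proposition 2.2, for some frame and with probability at least $0.4$,
$$\mathcal L(\hat f)\ge\tfrac12\|\hat f-\sigma_{w^*}\|_2^2-\eta\ge D(a_r)/8-\eta .$$
Fact 1.5 gives $D(a_r)\gtrsim D(\theta_r)/m$. ∎

*Proof of Corollary 1.3.* Let $u_j=\theta_jN(\theta_j)/\sqrt\eta$. By (3), $u_0^2\le1/\eta$. If $u_j>1$, then $\theta_{j+1}=\theta_j/u_j$, and Lemma 3.1 gives $u_{j+1}=N(\theta_{j+1})/N(\theta_j)\le\sqrt{eu_j}$. If $u_j\le1$, then $u_{j+1}=u_j\le\sqrt{eu_j}$. Hence $u_r\le e\,u_0^{2^{-r}}$. By Lemma 3.1 again,
$$D(\theta_r)\le4\int_0^{\theta_r}\delta N(\delta)^2\,d\delta\le4e\,\theta_r^2N(\theta_r)^2\le4e^3\eta^{1-2^{-r}}.$$
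For the step function, $D(\theta)=\theta/\pi$. By (3), $\theta_{j+1}\ge\min\{\theta_j,\sqrt{\eta\theta_j}\}$, so $\theta_r\ge\eta^{1-2^{-r}}$ when $\theta_0=1$. ∎

## 4 Learning Monotone GLMs via Label Thresholding

We prove Theorem 1.4(a) by a reduction to halfspaces whose labels are arbitrary in a slab and mostly correct outside it.

**Definition 4.1.** Let $t\ge0$. A label $Y\in\{0,1\}$ is *$(t,\ell,\alpha)$-close* to a unit vector $w^*$ if
$$\Pr[Y=0,\ w^*\cdot x>t]+\Pr[Y=1,\ w^*\cdot x<t-\ell]\le\alpha .$$

**Proposition 4.2 (Halfspaces in $r$ Rounds).** *There are absolute constants $c_0\in(0,1/100]$ and $C_0$ with the following property. Let $0<\ell\le c_0/(1+t)$, $X_0=1/(\ell\varphi(t))$, $\lambda\ge1$ and $\lambda m\ge\sqrt{\log^{(r)}X_0}$. Suppose $Y$ is $(t,\ell,\ell\varphi(t)/\lambda)$-close to $w^*$. Then an $r$-round SQ algorithm, given these parameters, returns $w$ with $\theta(w,w^*)\le C_0\ell$. Its complexity is $d^{O(m)}\mathrm{poly}(\lambda X_0)$. For $m=1$, so is its running time.*

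### 4.1 What One Round Achieves

**Lemma 4.3.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose $Y$ is $(t,\ell,\alpha)$-close to $w^*$ and*
$$\xi:=C_1\Big(\ell+\frac{\alpha}{\varphi(t)}\Big(1+\frac{\sqrt{\log(1/\alpha)}}m\Big)\Big)\le\frac1{1+t}.$$
*Given $\alpha$, $m$, and estimates of $\mathbf E[Yh_J(x)]$ for $|J|<2m$ to accuracy $\alpha d^{-O(m)}$, one can find $\hat w$ with $\theta(\hat w,w^*)\le\xi$. For $m=1$, $\hat w$ is the normalized estimate of $\mathbf E[Yx]$.*

*Proof.* We use a monotone polynomial that imitates a clipping function. Choose $1\le B\lesssim\sqrt{\log(1/\alpha)}$ such that $\mathbf E[e^{2|g|}\mathbb 1\{|g|>B\}]\le\alpha$ for a standard Gaussian $g$. Let $k$ be the largest odd integer at most $\min\{m,B\}$, so that $B/k\le3(1+B/m)$. With $\mathsf C_k$ the Chebyshev polynomial, define
$$P(0)=0,\qquad P'(z)=\Big(\frac{\mathsf C_k(z/B)}{kz/B}\Big)^2 .$$
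Then $P$ is odd, non-decreasing, and of degree $2k-1$. On $[-1,1]$ we have $|\mathsf C_k(u)|=|\sin(k\arcsin u)|\le\min\{1,k|u|\}$. Together with Fact 1.6, this gives
$$P'\ge4/\pi^2\text{ on }[-1,1],\qquad|P|\le2B/k\text{ on }[-B,B],\qquad|P(z)|\le e^{2|z|}\text{ on }\mathbb R .$$
Since $\|P\|_2\lesssim1$, the given estimates yield a polynomial $\hat\mu$ with $|\hat\mu(v)-\mathbf E[YP(v\cdot x)]|\le\alpha$ for all unit $v$. Let $\hat w$ be a unit vector minimizing
$$\max\{\hat\mu(v):\|v\|=1,\ v\cdot\hat w\le0\}.$$
For $m=1$ we have $P(z)=z$, and $\hat w$ is the vector in the statement.

Write $z=w^*\cdot x$, $\beta=v\cdot w^*$, and $v\cdot x=\beta z+\sqrt{1-\beta^2}\,g$. Decompose
$$Y=\mathbb 1\{z>t\}+Y\mathbb 1\{t-\ell\le z\le t\}+Y',\qquad|Y'|\le1,\quad\mathbf E|Y'|\le\alpha .$$
We bound the contribution of each term to $\mathbf E[YP(v\cdot x)]$.

- The first term contributes $F(\beta)=\mathbf E[\mathbb 1\{z>t\}P(v\cdot x)]$. We have $F(0)=0$ and $F'(\beta)=\varphi(t)\,\mathbf E[P'(\beta t+\sqrt{1-\beta^2}g)]$, as one checks on Hermite polynomials. So $F$ is non-decreasing. For $0\le\beta\le1/(1+t)$, the event $-1\le g\le0$ gives $F'(\beta)\ge\varphi(t)/8$.
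- The slab has mass at most $e\ell\varphi(t)$ by (1), and $z\ge-1$ on it. If $\beta\le0$, then $v\cdot x\le1+|g|$ there, so the second term contributes at most $O(\ell\varphi(t))$. Likewise, if $\beta\ge0$, it contributes at least $-O(\ell\varphi(t))$.
- The third term contributes at most $2\alpha B/k+\alpha$ in absolute value.

For $C_1$ large, we conclude that
$$\hat\mu(v)\le\frac{\varphi(t)\xi}{40}\ \text{ if }\beta\le0,\qquad\hat\mu(v)\ge\varphi(t)\Big(\frac\beta8-\frac\xi{40}\Big)\ \text{ if }0\le\beta\le\frac1{1+t}.$$
By the first bound, the objective at $w^*$ is at most $\varphi(t)\xi/40$. If $\theta(\hat w,w^*)>\xi$, then some unit $v$ has $v\cdot\hat w\le0$ and $\beta=\sin\xi\ge\xi/2$. The second bound gives $\hat\mu(v)>\varphi(t)\xi/40$, which contradicts the choice of $\hat w$. ∎

### 4.2 Localization, Initialization, and Proof of Proposition 4.2

In this subsection we assume the hypotheses of Proposition 4.2, and we write
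$$\Gamma(X)=1+\sqrt{\log X}/(\lambda m).$$
Since $\sqrt{\log(\lambda X)}\le\sqrt{\log X}+\lambda$, we have
$$1+\frac1\lambda\Big(1+\frac{\sqrt{\log(\lambda X)}}m\Big)\le3\Gamma(X).\tag{4}$$
Call a pair $(w,\delta)$ *valid* if $0<\delta\le1$, $t\delta\le21$, and either $\delta=1$ or $\theta(w,w^*)\le\delta$. The next lemma uses the Gaussian reweighting of [DKS18]. Its weight is, up to scale, the augmented derivative of the step at $t$.

**Lemma 4.4 (Localization).** *One round turns a valid pair $(w,\delta)$ into a valid pair $(w',\delta')$ with $\delta'\le C_2\,\ell\,\Gamma(\delta/\ell)$, where $C_2$ is an absolute constant.*

*Proof.* Let $X=\delta/\ell$ and $C_2=66C_1/\varphi(21)$. If $C_2\Gamma(X)\ge X$, keep the pair. Otherwise set $\rho=\sqrt{1-\delta^2}$ and $\Sigma=I-\rho^2ww^\top$, and reweight the distribution by
$$\omega(x)=\frac{\varphi((t-\rho\,w\cdot x)/\delta)}{\delta\varphi(t)}\le\frac1{\delta\varphi(t)}\le X_0 .$$
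The new law of $x$ is $\mathcal N(\rho tw,\Sigma)$, so $\tilde x=\Sigma^{-1/2}(x-\rho tw)$ is standard Gaussian.

Let $\theta=\theta(w,w^*)$, $a=\Sigma^{1/2}w^*$ and $n=a/\|a\|$. Validity gives $\delta\le\|a\|\le\sqrt2\delta$ and $0\le1-\rho\cos\theta\le\delta^2$. Hence
$$w^*\cdot x-t=\|a\|(n\cdot\tilde x-\tilde t),\qquad\tilde t=t(1-\rho\cos\theta)/\|a\|\in[0,21].$$
Under the new law and in the variable $\tilde x$, the label $Y$ is therefore $(\tilde t,1/X,1/(\lambda X))$-close to $n$. By (4), the parameter of Lemma 4.3 satisfies $\xi\le C_2\Gamma(X)/(22X)\le1/22$. So one round gives $\hat n=n+b$ with $\|b\|\le\xi$.

Let $w'$ be the normalization of
$$\Sigma^{-1/2}\hat n=w^*/\|a\|+b+(1/\delta-1)(b\cdot w)w .$$
The component of this vector orthogonal to $w^*$ has norm at most $2\xi$. Its component along $w^*$ is at least $1/(\sqrt2\delta)-\xi/\delta\ge1/(2\delta)$. Thus $\theta(w',w^*)\le4\delta\xi\le\delta':=C_2\ell\Gamma(X)<\delta$. ∎

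For large $t$, Lemma 4.3 may not apply at the start. We then use the second moments of the positive examples, which also supply the initial direction in [LWY26].

**Lemma 4.5 (Initialization).** *Let $t>21$. One round produces a list of $\mathrm{poly}(1/\varphi(t))$ unit vectors. A second round selects a member $w$ with $\theta(w,w^*)\le21/t$. The complexity and running time are $\mathrm{poly}(d/\varphi(t))$.*

*Proof.* Let $p=\bar\Phi(t)$ and $z=w^*\cdot x$. By (1), $\Pr[Y=0,z>t]\le0.01p$ and $\Pr[Y=1,z\le t]\le0.04p$. Let $S=\mathbf E[Yxx^\top]/p$, and compute $\hat S$ with $S\preceq\hat S\preceq S+I$.

For $v$ with $v\cdot w^*\ge0$, the event $\{Y=1,\ z>t,\ v^{\perp w^*}\cdot x\ge0\}$ has probability at least $p/4$. So $v^\top\hat Sv\ge(t/2)^2(v\cdot w^*)^2$ for all $v$. This means that $(t/2)w^*$ lies in the image of the unit ball under $\hat S^{1/2}$.

Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $\hat S$ that are at least $8$, and let $\Pi$ project onto their eigenvectors. Since $\mathbf E[e^{\|\Pi x\|^2/4}]=2^{k/2}$, Jensen's inequality gives $\mathbf E[\|\Pi x\|^2\mid Y=1]\le2k\ln2+4\ln(2/p)$. Hence $\sum_i\mu_i\le4k+8\ln(2/p)$. As $4k\le\frac12\sum_i\mu_i$, we get $\sum_i\mu_i\le16\ln(2/p)$.

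In the range of $\Pi$, let $\mathcal K$ be the ellipsoid with semi-axes $\sqrt{\mu_i}$ along the eigenvectors. Enumerate the points of $\mathcal K\cap k^{-1/2}\mathbb Z^k$, one coordinate at a time. The cubes of side $k^{-1/2}$ around these points lie in $2\mathcal K$. Comparing volumes, their number is at most $\prod_i9\sqrt{\mu_i}\le e^{\sum_i\mu_i}\le(2/p)^{16}$. Rounding the coordinates of $\Pi(t/2)w^*$ toward zero gives one of these points, within distance $3$ of $(t/2)w^*$. Our list consists of the normalized nonzero points. It contains a vector at angle at most $10/t$ from $w^*$.

In the second round, estimate the score $\Pr[Y=1,\ w\cdot x\ge t-50/t]/p$ of each listed $w$ to within $0.1$. If $\theta(w,w^*)\le10/t$, the event $\{z>t,\ w^{\perp w^*}\cdot x\ge0\}$ shows that the score is at least $0.49$. If $\theta=\theta(w,w^*)>21/t$, then by considering $(w+w^*)\cdot x$ we get
$$\Pr[z>t,\ w\cdot x\ge t-50/t]\le\bar\Phi\Big(\frac{t-25/t}{\cos(\theta/2)}\Big)\le\bar\Phi(t+2/t)\le e^{-2}p .$$
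The score is then at most $0.18$. So we select the vector with the largest estimate. ∎

*Proof of Proposition 4.2.* We may assume $r\le\log^*X_0$. Take $c_0\le1/(6C_1)$. By (4), the parameter of Lemma 4.3 is at most $\xi_1=3C_1\ell\,\Gamma(X_0)$.

If $\xi_1\le1/(1+t)$, the first round gives a valid pair with $\delta_1=\xi_1$. This case always occurs when $r=1$, since then $\Gamma(X_0)\le2$.

Otherwise set $\delta_1=\min\{1,21/t\}\le22/(1+t)\le22\xi_1$. If $t\le21$, any unit vector forms a valid pair with $\delta_1$. If $t>21$, use Lemma 4.5. Along with its selection queries, submit the queries of Lemma 4.4 for every member of the list. In this way the selection costs no extra round.

Apply Lemma 4.4 in rounds $2,\dots,r$, and let $X_j=\delta_j/\ell$. Then $X_{j+1}\le C_2\Gamma(X_j)$ for all $j\ge0$. Write $L_j=\log^{(j)}X_0$, and fix a constant $C'\ge1$ with $C'\ge1+\ln(2C_2\sqrt{C'})$.

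We claim that $\log X_j\le C'L_{j+1}$. This is clear for $j=0$. If it holds for $j$, then $X_{j+1}\le2C_2\sqrt{C'}L_{j+1}$, so $\log X_{j+1}\le C'L_{j+2}$. Finally,
$$X_r\le C_2\big(1+\sqrt{C'L_r}/(\lambda m)\big)\le C_2(1+\sqrt{C'}),$$
and $\theta(w_r,w^*)\le\pi\delta_r\lesssim\ell$. ∎

We will also run this algorithm on labels that violate its hypothesis. If it exceeds its resource bounds or a step is undefined, it returns an arbitrary unit vector.

### 4.3 From Halfspaces to Monotone Activations

For a scale $s\in(0,c_0]$, define a grid by $t_0=0$ and $t_{i+1}=t_i+\min\{s,\ c_0/(2+t_i)\}$. The intervals $\pm[t_i,t_{i+1}]$ cover $\mathbb R$. For such an interval $I=[t,t']$, set
$$a_I=\sigma(t')-\sigma(t),\qquad q_I=\frac{\sigma(t)+\sigma(t')}2,\qquad Y_I=\mathbb 1\{y\ge q_I\}.$$
Let $w^*$ attain $\mathrm{OPT}$ and let $z=w^*\cdot x$. Let $\mathcal E_I=\{z<t,Y_I=1\}\cup\{z>t',Y_I=0\}$ be the event that $Y_I$ is wrong outside the slab $\{z\in I\}$.

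**Lemma 4.6.** *We have $\sum_Ia_I^2\Pr[\mathcal E_I]\le4\,\mathrm{OPT}$ and $D(s)\lesssim\sum_Ia_I^2\gamma(I)$.*

*Proof.* On $\mathcal E_I$, one half of the interval $[\sigma(t),\sigma(t')]$ lies between $\sigma(z)$ and $y$. These intervals have disjoint interiors for different $I$. Hence $\sum_Ia_I\mathbb 1\{\mathcal E_I\}\le2|y-\sigma(z)|$. Squaring and taking expectations proves the first claim.

Let $Z=\sum_Ia_I^2\gamma(I)$, and let $f$ interpolate $\sigma$ linearly between grid points. Monotonicity gives $\|\sigma-f\|_2^2\le Z$. The interval containing a point $u$ has length $\gtrsim\min\{s,1/(1+|u|)\}$, so
$$\int f'(u)^2\min\{s,1/(1+|u|)\}^2\varphi(u)\,du\lesssim Z .$$
Let $f_1$ agree with $f$ on $[-1/s,1/s]$ and extend continuously by constants. Then $s^2\|f_1'\|_2^2\lesssim Z$. For $f_2=f-f_1$, integration by parts and (1) give
$$\int_{1/s}^\infty f_2^2\varphi=2\int_{1/s}^\infty f_2f_2'\,\bar\Phi\le4\int_{1/s}^\infty\frac{f_2f_2'}{1+u}\,\varphi .$$
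Cauchy–Schwarz, with the same argument on the negative axis, gives $\|f_2\|_2^2\lesssim Z$. Applying Fact 1.5 to $f_1$, we obtain $\sqrt{D(s)}\le2\|\sigma-f_1\|_2+s\|f_1'\|_2\lesssim\sqrt Z$. ∎

*Proof of Theorem 1.4(a).* We use the scales $s=c_02^{-i}$ for $0\le i\le\lceil\log_2(1/\epsilon)\rceil$. Let $\mathcal I_s$ be the set of intervals at scale $s$ that meet $\{|u|\le\sqrt{2\ln(1/\epsilon)}\}$. Fix $\lambda\ge1$. The algorithm is as follows.

1. In parallel, for all $s$ and all $I=\pm[t_i,t_{i+1}]\in\mathcal I_s$, run Proposition 4.2 with $t=t_{i+1}$ and $\ell=|I|$. For a positive interval use the label $Y_I$. For a negative interval use $1-Y_I$ and negate the output. Call the result $w_I$, and give it weight $a_I^2\gamma(I)$.
2. For each $s$, let $w_s$ be an output such that $2/3$ of the weight at scale $s$ lies within angle $2C_0s$ of it. If there is none, choose $w_s$ arbitrarily.
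3. Return $\hat w=w_s$ for the smallest $s$ such that $\theta(w_s,w_{s'})\le6C_0s'$ for all scales $s'\ge s$.

Only Step 1 makes queries. Each call has $\ell\le c_0/(1+t)$ and $X_0\le\epsilon^{-O(1)}$. So it suffices to take $m=\lceil O(\sqrt{\log^{(r)}(1/\epsilon)})/\lambda\rceil$.

Let $Z_s$ be the total weight at scale $s$. The omitted intervals have weight at most $4\epsilon$. Lemma 4.6 therefore gives $D(s)\le C_3(Z_s+\epsilon)$ for an absolute constant $C_3\ge1$. Call $s$ *coarse* if $D(s)>C_3(40\lambda\,\mathrm{OPT}+\epsilon)$.

At a coarse scale, the weighted mean of $\Pr[\mathcal E_I]/\gamma(I)$ is at most $4\,\mathrm{OPT}/Z_s\le1/(10\lambda)$. By Markov's inequality and (1), more than $2/3$ of the weight satisfies $\Pr[\mathcal E_I]\le\gamma(I)/(e\lambda)\le\ell\varphi(t)/\lambda$. Proposition 4.2 applies to these intervals and gives $\theta(w_I,w^*)\le C_0s$. It follows that $\theta(w_s,w^*)\le3C_0s$.

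If the scale $c_0$ is not coarse, Fact 1.5 gives $D(\theta)\lesssim\lambda\,\mathrm{OPT}+\epsilon$ for every $\theta$. Otherwise let $s^*$ be the smallest coarse scale. All larger scales are coarse, so $s^*$ passes the test in Step 3. Hence $\theta(\hat w,w^*)\le9C_0s^*$. By (3) the smallest scale is not coarse, so $s^*/2$ is a scale that is not coarse. Fact 1.5 then gives $D(\theta(\hat w,w^*))\lesssim D(s^*/2)\lesssim\lambda\,\mathrm{OPT}+\epsilon$.

In both cases $\mathcal L(\sigma_{\hat w})\lesssim\lambda\,\mathrm{OPT}+\epsilon$. To finish, rescale $\epsilon$ by a constant and let $\lambda$ be a small constant multiple of $K$. We may assume $K\lesssim\sqrt{\log(1/\epsilon)}$, since $m=1$ beyond that point. ∎

## 5 A Matching Lower Bound for General Statistical Queries

Theorem 1.4(b) follows from Proposition 2.2 and the next construction.

**Proposition 5.1 (Hard Instance).** *Suppose $B=\sqrt{\log^{(r)}(1/\epsilon)/80}$ exceeds a large absolute constant, and let $4\le m\le B$. There are $\vartheta\in[B\epsilon,1/2]$, a unit vector $(a_0,\dots,a_r)$ with $a_r\in[\vartheta/2,\vartheta]$, and an $m$-hidden function $G(z_0,\dots,z_r)\in[0,1]$ such that*
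$$\Big\|G-\mathbb 1\Big\{\sum_ja_jz_j\ge0\Big\}\Big\|_1\le\frac{60\,m\,\vartheta}B .$$

The saving of $B/m$ comes from cancelling moments with a function that is allowed to live in the Gaussian tail. This idea goes back to the lower bound for robust mean estimation in [DKS17].

**Lemma 5.2 (Cheap Cancellation).** *Let $B$ be large, $m\le B$, and $f\in L_2(\gamma)$. There is a function $\nu$ with $\|\nu\|_1\le(4m/B)\|f\|_2$ and $\|\nu\|_\infty\le e^{B^2}\|f\|_2$ such that $f+\nu$ is orthogonal to $h_1,\dots,h_{m-1}$.*

*Proof.* Assume $\|f\|_2=1$. The vectors $(\langle\nu,h_k\rangle)_{1\le k<m}$, over all $\nu$ obeying the two norm bounds, form a compact convex set. By separation, it suffices to show the following: for each mean-zero polynomial $p$ of degree less than $m$, some such $\nu$ has $\langle\nu,p\rangle\ge\|p\|_2$.

Normalize $\max_{[-B,B]}|p|=1$. By Fact 1.6, $|p(z)-p(0)|$ is at most $\pi m|z|/(2B)$ on $[-B,B]$ and at most $2e^{|z|}$ outside. So $\|p\|_2\le\|p-p(0)\|_2\le2m/B$ for large $B$.

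Fact 1.6 also gives $|p'|\le B$ on $[-B,B]$. So $|p|\ge1/2$ on some interval $I\subset[-B,B]$ of length $1/(2B)$. Take $\nu=\pm(4m/B)\mathbb 1_I/\gamma(I)$, with the sign of $p$ on $I$. Then $\langle\nu,p\rangle\ge2m/B$ and $\|\nu\|_\infty\le8m/\varphi(B)\le e^{B^2}$. ∎

We always take the solution $\nu$ of least $L_2$ norm, so that it depends measurably on $f$.

*Proof of Proposition 5.1.* Set $B_r=B$ and $\Lambda_r=z_r$. For $j=r,\dots,1$, define
$$\kappa_j=e^{-10B_j^2},\qquad B_{j-1}=\kappa_j^{-2},\qquad\Lambda_{j-1}=z_{j-1}+\kappa_j\Lambda_j .$$
Each $\Lambda_j$ is Gaussian with variance in $[1,2]$. Let $R_j=3\sqrt{\ln B_j}$, and define
$$\varepsilon_r=0,\qquad\varepsilon_{j-1}=\kappa_j\big((1+\sqrt{\kappa_j})\,\varepsilon_j+35m/B_j\big).$$
For $j=r,\dots,0$ and $|s|\le R_j$, we construct functions $G_{j,s}(z_j,\dots,z_r)\in[0,1]$, measurable in $s$, with three properties:

1. $G_{j,s}=\mathbb 1\{z_j\ge s\}$ whenever $|z_j-s|>1$.
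2. The condition of Definition 2.1 holds at all positions greater than $j$.
3. $\|G_{j,s}-\mathbb 1\{\Lambda_j\ge s\}\|_1\le\varepsilon_j\varphi(s)$.

Start with $G_{r,s}=\mathbb 1\{z_r\ge s\}$. For the step from $j$ to $j-1$, write $\kappa=\kappa_j$ and $R=R_j$, and fix $s$ with $|s|\le R_{j-1}\le14B_j$. Put $u=z_{j-1}-s$. Its density is $\varphi(s)\omega(u)$, where $\omega(u)=e^{-su-u^2/2}$. Since $B_j$ is large,
$$\omega\le1+\sqrt\kappa\ \text{ for }|u|\le\kappa R,\qquad\tfrac12\le\omega\le2\ \text{ for }|u|\le2\sqrt\kappa,\qquad\omega\ge e^{-B_j^2}\ \text{ for }|u|\le1 .$$

**Inserting the previous level.** The event $\Lambda_{j-1}\ge s$ is the event $\Lambda_j\ge-u/\kappa$. Define
$$G^\circ=\begin{cases}G_{j,-u/\kappa}(z_j,\dots,z_r)&\text{if }|u|\le\kappa R,\\ \mathbb 1\{u\ge0\}&\text{otherwise.}\end{cases}$$
Use Property 3 for $|u|\le\kappa R$, and the tail bound for $\Lambda_j$ elsewhere. Since $\kappa|s|\le1$, this gives
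$$\frac{\|G^\circ-\mathbb 1\{\Lambda_{j-1}\ge s\}\|_1}{\varphi(s)}\le(1+\sqrt\kappa)\kappa\varepsilon_j+2\kappa\int_R^\infty e^{v-v^2/4}\,dv\le(1+\sqrt\kappa)\kappa\varepsilon_j+\frac{2\kappa}{B_j}.\tag{5}$$
Let $W(u,z)=\mathbf E[G^\circ\mid u,\ z_j=z]-\mathbb 1\{u\ge0\}$. Then $|W|\le1$, and $W=0$ for $|u|>\kappa R$. By Property 1, also $W=0$ for $|u|>\kappa(|z|+1)$. So the functions $f_i(z)=\int W(u,z)u^i\omega(u)\,du$ satisfy
$$\|f_0\|_2\le8\kappa,\qquad\|f_i\|_\infty\le4(\kappa R)^2\quad(i\ge1).$$

**Cancelling the main term.** Apply Lemma 5.2 to $f_0$ with parameter $B_j$. Split the result into its positive and negative parts, $\nu=\nu_+-\nu_-$. Let $b_\pm$ be the indicator of $\pm[\sqrt\kappa,2\sqrt\kappa]$, scaled so that $\int b_\pm\omega=1$. Define
$$Q_1(u,z)=\nu_+(z)b_-(u)-\nu_-(z)b_+(u).$$
Then $\int Q_1\omega\,du=\nu$. The function $Q_1$ is positive only where $G^\circ=0$ and negative only where $G^\circ=1$. Moreover,
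$$|Q_1|\le16\sqrt\kappa\,e^{B_j^2}\le1,\qquad\|Q_1\|_1\le32m\kappa\varphi(s)/B_j .$$

**Cancelling the remainder.** For $1\le i<m$, let $\tilde f_i=f_i+\int Q_1u^i\omega\,du$. Then $\|\tilde f_i\|_\infty\le\kappa^{3/2}e^{2B_j^2}$.

Let $\mathsf L_n$ be the orthonormal Legendre polynomials on $[1/2,1]$, and let $c_{n,i}$ be the coefficient of $u^i$ in $\mathsf L_n$. The polynomials $p_i=\sum_{n<m}c_{n,i}\mathsf L_n$ satisfy $\int_{1/2}^1p_i(u)u^{i'}du=\mathbb 1\{i=i'\}$ for $0\le i,i'<m$. On $[1/2,1]$ they are bounded by $e^{O(m)}\le e^{B_j^2}$. Define
$$Q_2(u,z)=-\frac{\mathbb 1\{1/2\le u\le1\}}{\omega(u)}\Big(\kappa^{3/2}e^{4B_j^2}+\sum_{i=1}^{m-1}p_i(u)\tilde f_i(z)\Big).$$
The constant in parentheses dominates the sum. Since $\sqrt\kappa=e^{-5B_j^2}$, we get $-2\kappa\le Q_2\le0$ and $\|Q_2\|_1\le\kappa\varphi(s)/B_j$.

**Checking the properties.** Set $G_{j-1,s}=G^\circ+Q_1(u,z_j)+Q_2(u,z_j)$. The inserted level and the two corrections occupy disjoint ranges of $u$ inside $[-1,1]$. So this function takes values in $[0,1]$ and satisfies Property 1. Property 3 follows from (5) and the bounds on $\|Q_1\|_1$ and $\|Q_2\|_1$.

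For Property 2, first fix $u$. The function is then either some $G_{j,s'}$ or a function of $z_j$ alone. So the condition holds at all positions greater than $j$. For position $j$, consider $\int(W+Q_1+Q_2)u^i\omega\,du$ as a function of $z$. For $i=0$ it equals $f_0+\nu$ plus a constant, and for $1\le i<m$ it is constant. The term $\mathbb 1\{u\ge0\}$ does not depend on $z_j$. Hence $G_{j-1,s}$ is orthogonal to $u^ih_k(z_j)$ for all $0\le i<m$ and $1\le k<m$. This proves Property 2.

**Summing the errors.** Let $G=G_{0,0}$, which is $m$-hidden. Let $\vartheta_j=\kappa_1\cdots\kappa_j$ with $\vartheta_0=1$, and set $\vartheta=\vartheta_r$. Then $\Lambda_0=\sum_j\vartheta_jz_j$, and we let $(a_j)$ be its normalized coefficient vector. For $1\le j\le r$,
$$\frac{\vartheta_{j-1}/B_{j-1}}{\vartheta_j/B_j}=\kappa_jB_j\le\frac12 .\tag{6}$$
Since $\prod_j(1+\sqrt{\kappa_j})\le2$, we get $\varepsilon_0\le70m\sum_{j\ge1}\vartheta_j/B_j\le140m\vartheta/B$. Multiplying by $\varphi(0)$ gives the claimed error.

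Finally, $80B_{j-1}^2=80e^{40B_j^2}\le e^{80B_j^2}$, and $80B_r^2=\log^{(r)}(1/\epsilon)$. Hence $B_0\le1/\epsilon$. By (6), $\vartheta/B\ge1/B_0\ge\epsilon$. ∎

*Proof of Theorem 1.4(b).* For small $c$, the hypotheses of Propositions 2.2 and 5.1 hold. Let $y\in\{0,1\}$ with $\Pr[y=1\mid x]=G(z)$, and let $w^*=\sum_ja_jv_j$. Then $\mathrm{OPT}\le\mathcal L(\sigma_{w^*})\le60m\vartheta/B$.

Every statistical query has expectation
$$\mathbf E[\phi(x,0)]+\mathbf E\big[G(z)\,(\phi(x,1)-\phi(x,0))\big].$$
The first term does not depend on the instance. The second is twice a query of the kind allowed in Proposition 2.2. So for some frame, with probability at least $0.4$, we have $\|\hat f-\sigma_{w^*}\|_2^2\ge D(a_r)/4\ge\vartheta/(8\pi)$.

On the other hand, a successful learner has
$$\|\hat f-\sigma_{w^*}\|_2^2\le2\mathcal L(\hat f)+2\mathcal L(\sigma_{w^*})\le250Km\vartheta/B .$$
For small $c$ these two bounds contradict each other. ∎

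Theorem 1.4(b) also holds for the Lipschitz ramp that rises from $0$ to $1$ on $[0,\epsilon]$. This ramp is within squared distance $\epsilon\le\vartheta/B$ of the step, so only the constants in the last proof change.

## 6 Conclusions and Open Problems

With the right schedule, data augmentation makes the best possible use of each round of correlational queries, for every monotone activation. Queries that are nonlinear in the label reduce the number of rounds from doubly logarithmic to $\log^*(1/\epsilon)$, and this cannot be improved.

Three questions remain. First, for $m>1$ Theorem 1.4(a) bounds the number and tolerance of the queries, but we have not bounded the time needed for the minimization in Lemma 4.3. Second, Theorem 1.4 concerns the worst activation, and it would be interesting to have a formula for each activation, as in Theorem 1.2. Third, we do not know how many rounds are needed for ratios close to one.
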